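\documentclass[11pt]{amsart}
\usepackage{amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\drift}{drift}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Recovering the Order of Random Linear Graphs without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random linear graph has $n$ vertices on a line, and its edges appear independently, with short edges more likely than long ones. Spectral methods for recovering the order are usually justified by comparing the eigenvectors of the graph with those of its expectation, which requires a spectral gap. We show that models of finite range need no gap. Suppose that the vertices are roughly evenly spaced, that the link probability is $p$ times a fixed decreasing function of distance with range at most $w\le n/C$ vertices, and that $pw\ge C\log n$. Then, with high probability, sorting the Fiedler vector puts every vertex within $O(\sqrt{w\log n/p})$ of its position. The same holds for the ratio of the two leading adjacency eigenvectors if the link function is log-concave. For evenly spaced vertices on a ring, the second and third adjacency eigenvectors give the cyclic order to the same precision, even at bandwidths where they are known to localize. On the line, no algorithm achieves a better rate for all link functions.
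\end{abstract}

\maketitle

\section{Introduction}

Many networks have a hidden geometry: each vertex has a position, and nearby vertices are more likely to be linked. When the positions lie on a line, finding their order is the seriation problem. It goes back to the dating of graves in archaeology, and its history is told in \cite{Liiv}. A standard way to solve it is to sort the entries of an eigenvector. Atkins, Boman and Hendrickson \cite{ABH} justified this for noiseless data.

Rocha, Janssen and Kalyaniwalla \cite{RJK} analysed such a method on a random graph, in which vertices at most $w=n/2$ positions apart are joined with constant probability $p$. They computed the second eigenvector of the expected adjacency matrix and showed by the Davis--Kahan theorem that the observed eigenvector is close to it. From this they deduced that $O(n^{9/5})$ pairs are inverted. They proposed extending the method to other models, rings among them, and expected that each model would require formulas for its eigenvectors.

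There is a second obstacle to that programme. When the bandwidth $w$ is small, the leading eigenvalues of the model lie within $O(pw^3/n^2)$ of each other, while the noise has norm of order $\sqrt{pw}$. For fixed $p<1$, the Davis--Kahan bound therefore says nothing once $w\ll n^{4/5}$. Eventually its conclusion fails too. A recent preprint \cite{Loc} finds a transition at $w\approx n^{3/5}$ for band graphs on a ring, below which the leading eigenvectors concentrate on short arcs and no longer resemble the sinusoids of the model.

In this paper we show that spectral seriation needs neither the formulas nor the closeness. For the finite-range models of Section \ref{sec:results}, on the line and on the ring, the eigenvectors give the order as soon as the expected degree exceeds a constant times $\log n$. On the line, the precision is the best that any algorithm can guarantee over these models, and it is obtained by a single sort, with no refinement step.

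The closest earlier work is by Natik and Smith \cite{NS}. For a fixed regular graphon, which corresponds to $w$ of order $n$, they bound the total displacement of the Fiedler ordering by $n^{5/3+o(1)}$. After post-processing they obtain maximum displacement $n^{1/2+o(1)}$. The optimal maximum displacement for bi-Lipschitz models is of order $\sqrt{n\log n}$, and it is reached by multistage procedures \cite{GIV,IGV}. On the ring, ordering by two eigenvectors was studied in \cite{CLR,RR}, and recently for noisy closed curves in \cite{WWL}. All the spectral analyses in these papers rest on an eigenvalue gap. For fixed graphons that fall sharply to zero, combinatorial methods achieve smaller errors than the ones proved here \cite{JS,JLS}.

On the line, we divide the second adjacency eigenvector by the first. Jin \cite{Jin} used this ratio to cancel unequal degrees in the stochastic block model. Here it also cancels the random modulation that the noise imposes on both eigenvectors. Without noise, monotonicity of the ratio under total positivity is classical \cite{GK,Sch}.

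The main difficulty is that a random adjacency matrix is far from totally positive, and we do not know even approximately what its eigenvectors are. We therefore turn the noise on continuously, and prove that an eigenvector which is weakly increasing at a suitable resolution must be strictly increasing at that resolution. Monotonicity can then never be lost, and the eigenvalue can never become multiple. Deformations of this kind have been used for Neumann eigenfunctions \cite{JN}. To carry out the argument we show that the noise at a vertex is small compared with the \emph{local} variation of the eigenvector, however small that variation may be. The only probabilistic input is an entrywise bound on powers of the noise, of the kind used in \cite{EKYY,EBW}.

\section{Problem statement and main results}\label{sec:results}

Let $M=[m_{ij}]$ be a symmetric $n\times n$ matrix with entries in $[0,1]$, called the model matrix. Each pair $i\ne j$ is an edge of the random graph with probability $m_{ij}$, independently. We write $A$ for the adjacency matrix and $D$ for the diagonal matrix of degrees. The labels $1,\dots,n$ are hidden, and the task is to recover their order up to reversal.

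A \emph{link function} is an even function $f:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$, positive on $(-1,1)$ and zero outside $[-1,1]$. It need not be continuous. Given $0<p\le1$, an integer $w$ and a constant $\Lambda\ge1$, a \emph{link model} is a matrix
\begin{equation}\label{eq:link}
m_{ij}=p\,a_ia_j\,f(t_i-t_j),\qquad \frac1w\le t_{i+1}-t_i\le\frac\Lambda w,\qquad \frac1\Lambda\le a_i\le1 .
\end{equation}
The positions $t_i$ and weights $a_i$ are otherwise arbitrary. In the \emph{band model}, $m_{ij}=p$ if $|i-j|\le w$ and $m_{ij}=0$ otherwise. The case $w=n/2$ is the model of \cite{RJK}.

\medskip
\noindent\textbf{Algorithm 1.} Compute one of the following vectors $g$, and sort the vertices by its entries.
\begin{enumerate}
\item[(a)] The entrywise ratio $x_2/x_1$, where $x_1,x_2$ are eigenvectors for the largest and second largest eigenvalues of $A$.
\item[(b)] An eigenvector for the second largest eigenvalue of $D^{-1}A$, as in correspondence analysis.
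\item[(c)] A Fiedler vector, that is, an eigenvector for the second smallest eigenvalue of $D-A$.
\end{enumerate}
If the graph is disconnected, return any order.
\medskip

For (a) and (b) we can allow matrices much more general than \eqref{eq:link}. Measure the distance between two vertices by
\[
\rho(i,j)=\sum_k\Bigl|\frac{m_{ik}}{\sum_l m_{il}}-\frac{m_{jk}}{\sum_l m_{jl}}\Bigr| .
\]
Let $K$ be a constant and let $b,w$ be positive integers with $5b\le w\le\min(Kb,n/2)$. Consider the following conditions.
\begin{enumerate}
\item[(A1)] We have $m_{ij}\le p$ always, $m_{ij}\ge p/K$ if $|i-j|\le5b$, and $m_{ij}=0$ if $|i-j|>w$.
\item[(A2)] We have $m_{ik}m_{jl}\ge m_{il}m_{jk}$ whenever $i<j$ and $k<l$.
\item[(A3)] We have $\rho(i,j)\ge1/K$ whenever $|i-j|\ge b$.
\end{enumerate}
Condition (A2) is total positivity of order two, and (A3) says that distant vertices can be told apart. Nothing is assumed about the spectrum of $M$, its smoothness or its invariance under shifts.

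\begin{thm}\label{thm:main}
For every $K$ there is a constant $C$ such that the following holds. Suppose that $M$ satisfies {\rm(A1)--(A3)} and $pw\ge C\log n$. Let $g$ be the vector {\rm(a)} or {\rm(b)}. With probability at least $1-n^{-3}$, the graph is connected, the second eigenvalue is simple, and the sign of $g$ can be chosen so that
\[
g_i<g_j\qquad\text{for all } i<j \text{ with }\ \rho(i,j)\ge C\sqrt{\frac{\log n}{pw}} .
\]
\end{thm}

To assess an ordering $\sigma$ that gives vertex $i$ the position $\sigma(i)$, we use the maximum drift and the Kendall distance,
\[
\drift(\sigma)=\max_i|\sigma(i)-i|,\qquad \inv(\sigma)=|\{(i,j):i<j,\ \sigma(i)>\sigma(j)\}| .
\]
In each we take the better of $\sigma$ and its reverse.

\begin{thm}\label{thm:drift}
For every $f$ and $\Lambda$ there is a constant $C$ such that the following holds if $pw\ge C\log n$. Let $\sigma$ be the output of Algorithm 1 in one of these cases:
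\begin{enumerate}
\item[(i)] the band model with $w\le n/2$, using {\rm(a)} or {\rm(b)};
\item[(ii)] a link model with $f$ log-concave and $w\le n/4$, using {\rm(a)} or {\rm(b)};
\item[(iii)] a link model with any $f$, all $a_i=1$ and $w\le n/C$, using {\rm(c)}.
\end{enumerate}
Then $\drift(\sigma)\le C\sqrt{w\log n/p}$ with probability at least $1-n^{-3}$, and $\E\inv(\sigma)\le Cn\sqrt{w/p}$.
\end{thm}

\begin{cor}
In the band model with $w=n/2$ and constant $p$, sorting $x_2/x_1$ gives drift $O(\sqrt{n\log n})$ with probability at least $1-n^{-3}$, and $O(n^{3/2})$ expected inversions.
\end{cor}

Both bounds of Theorem \ref{thm:drift} are optimal over the models in (ii) and (iii), at every bandwidth.

\begin{thm}\label{thm:lower}
Take $f(t)=\max(1-|t|,0)^2$, $t_i=i/w$ and $a_i=1$, with $p\le1/2$, $pw\ge\log n$ and $w\le n/2$. There is an absolute constant $c>0$ such that every ordering $\sigma$ computed from the randomly relabelled graph has $\drift(\sigma)\ge c\sqrt{w\log n/p}$ with probability $1-o(1)$, and $\E\inv(\sigma)\ge cn\sqrt{w/p}$ for large $n$.
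\end{thm}

Our last result is for rings. Here the vertex set is $\mathbb Z_n$, and $|i-j|$ denotes cyclic distance.

\begin{thm}\label{thm:ring}
For every link function $f$ there is a constant $C$ such that the following holds. Let $m_{ij}=pf(|i-j|/w)$ on $\mathbb Z_n$, with $pw\ge C\log n$ and $w\le n/C$. Let $x_2,x_3$ be orthonormal eigenvectors for the second and third largest eigenvalues of $A$. With probability at least $1-n^{-3}$, the points $z_i=(x_2(i),x_3(i))$ are nonzero and, up to one global reflection, their polar angles give the correct cyclic order of every three vertices whose pairwise distances are at least $C\sqrt{w\log n/p}$.
\end{thm}

For fixed $p$ this covers the whole range $\log n\ll w\ll n$, and hence both sides of the transition in \cite{Loc}. Our proofs do not use that paper.

Section \ref{sec:model} treats the noiseless matrix, and Section \ref{sec:random} derives a local equation for the eigenvectors of the random graph. Theorems \ref{thm:main}, \ref{thm:drift} and \ref{thm:lower} are proved in Section \ref{sec:count}, and Theorem \ref{thm:ring} in Section \ref{sec:ring}. Positive constants $c,C$ depend only on $K$, or on $f$ and $\Lambda$, and may change from line to line. Whenever we discuss (c), we assume the setting of Theorem \ref{thm:drift}(iii).

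\section{The eigenvectors of the model matrix}\label{sec:model}

We begin with a quantitative form of the fact that total positivity preserves monotonicity.

\begin{lem}\label{lem:cov}
For probability vectors $u,v$ we have
\begin{equation}\label{eq:minors}
\|u-v\|_1\le\sum_{k,l}|u_kv_l-u_lv_k|\le2\|u-v\|_1 .
\end{equation}
If $u_kv_l\ge u_lv_k$ for all $k<l$, and $\pi=(u+v)/2$, then every nondecreasing vector $h$ satisfies
\begin{equation}\label{eq:cov}
\sum_k(v_k-u_k)h_k\ge\frac14\|u-v\|_1\sum_{k,l}\pi_k\pi_l|h_k-h_l| .
\end{equation}
\end{lem}

\begin{proof}
The quantity $u_kv_l-u_lv_k=(u_k-v_k)v_l-(u_l-v_l)v_k$ sums over $l$ to $u_k-v_k$. This gives \eqref{eq:minors}.

Write $S(h)=\sum_{k,l}\pi_k\pi_l|h_k-h_l|$. We claim that $\operatorname{Cov}_\pi(r,h)\ge S(r)S(h)/4$ for nondecreasing $r,h$. On nondecreasing vectors, both sides are additive and positively homogeneous in each argument, and unchanged by adding constants. So it suffices to consider two steps from $0$ to $1$. If they vanish on sets of mass $\alpha\le\beta$, the claim reads $\alpha(1-\beta)\ge\alpha(1-\alpha)\beta(1-\beta)$, which is true.

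Now take $r=(v-u)/\pi$, which is nondecreasing on the support of $\pi$. It has mean zero, so $S(r)\ge\sum_k\pi_k|r_k|=\|u-v\|_1$.
\end{proof}

The next lemma is classical.

\begin{lem}\label{lem:start}
Apply Algorithm 1 to $M$ in place of $A$, assuming {\rm(A1)} and {\rm(A2)} in cases {\rm(a)} and {\rm(b)}. Then $g$ can be chosen nondecreasing.
\end{lem}

\begin{proof}
A symmetric matrix whose entries do not increase away from the diagonal has a monotone Fiedler vector \cite{ABH}. This settles (c).

In the other cases, let $\lambda_1>\lambda_2\ge\cdots$ be the eigenvalues of the matrix used, and let $\phi>0$ be its first eigenvector. The stochastic matrix $Q$ with rows proportional to $(m_{ij}\phi_j)_j$ has eigenvalues $\lambda_k/\lambda_1$, and its eigenvectors are the original ones divided by $\phi$. By \eqref{eq:cov}, $Q$ preserves nondecreasing vectors. It therefore acts on the differences $h_{i+1}-h_i$ as a nonnegative matrix, with eigenvalues $\lambda_k/\lambda_1$ for $k\ge2$. The Perron--Frobenius theorem gives a nonconstant nondecreasing $h$ such that $Qh-(\lambda_2/\lambda_1)h$ is constant. Adding a constant to $h$ makes it an eigenvector.
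\end{proof}

\begin{lem}\label{lem:examples}
For large $w$, all models in Theorem \ref{thm:drift} satisfy {\rm(A1)}, with $K$ depending only on $f$ and $\Lambda$. Those in {\rm(i)} and {\rm(ii)} also satisfy {\rm(A2)}, {\rm(A3)} and
\begin{equation}\label{eq:rho}
\rho(i,j)\ge\frac{c\min(|i-j|,w)-C}{w}.
\end{equation}
\end{lem}

\begin{proof}
Take $b=\lfloor w/(10\Lambda)\rfloor$. Then $|t_i-t_j|\le1/2$ when $|i-j|\le5b$, which gives (A1). Condition (A2) follows from log-concavity, and (A3) will follow from \eqref{eq:rho}.

By (A2), the difference of two normalized rows changes sign at most once. Thus $\rho(i,j)$ is twice the largest difference between their distribution functions, and these functions are ordered. So $\rho(i,j)$ grows with the interval $[i,j]$, and we may assume $0<\delta=t_j-t_i\le1/4$.

In the band model with $w\le n/2$, the supports of rows $i$ and $j$ differ in at least $j-i-1$ places. Hence $\rho(i,j)\ge(j-i-1)/(2w+1)$.

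In case (ii) we have $t_n-t_1\ge3$, so by symmetry we may assume $t_j+1\le t_n$. Choose $\beta$ such that the log-concave function $\tilde f(t)=e^{\beta t}f(t)$ is largest at $1/2$. Put $u_k=\tilde f(t_k-t_i)$ and $v_k=\tilde f(t_k-t_j)$. The minors of rows $i,j$ of $M$ agree with $p^2(u_kv_l-u_lv_k)$ up to bounded factors.

At least $cw$ indices $k$ have $0\le t_k-t_i\le1/2$, and these satisfy $u_k\ge\max(v_k,c)$. For such $k$, and for $t_l-t_j\ge1/2$, we get $u_kv_l-u_lv_k\ge c(v_l-u_l)\ge0$. For each level $0<y<\tilde f(3/4)$, the inequalities $u_l\le y<v_l$ hold for all $t_l$ in some open interval of length $\delta$ inside $[t_j+1/2,t_j+1]$. That interval contains at least $\delta w/\Lambda-1$ points. Integrate over $y$, sum over $k$ and apply \eqref{eq:minors}. Since $\delta w\ge j-i$, this gives \eqref{eq:rho}.
\end{proof}

\section{The eigenvectors of the random graph}\label{sec:random}

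Conditions (A2) and (A3) are not used in this section. Put
\[
d=pw,\qquad \eps=C_1\sqrt{\log n/d},\qquad E=A-M,\qquad F=\diag(E\one),
\]
where $C_1$ is the constant of Lemma \ref{lem:words}. The hypothesis $d\ge C\log n$ lets us assume that $\eps$ is smaller than any given constant. We study the nonnegative matrices
\[
A_s=M+sE,\qquad 0\le s\le1,
\]
and write $D_s=\diag(A_s\one)$.

Let $B=dI$ in case (a), and $B=D_0$ in cases (b) and (c). Its diagonal entries $B_i$ lie in $[cd,Cd]$. Define
\[
N=B^{-1}M,\qquad X_1=B^{-1}E,\qquad X_2=B^{-1}F,\qquad X_3=B^{-1}/\|B^{-1}\| .
\]
A \emph{word} is a product of the letters $X_1,X_2,X_3$. We call $X_1$ and $X_2$ the random letters.

\begin{lem}\label{lem:words}
If $C_1$ is large enough and $d\ge3\log n$, the following event $\Omega$ has probability at least $1-n^{-3}$. We have $\|E\|,\|F\|\le\eps d$, and every word $Z$ of length $k$ with $r\ge1$ random letters satisfies
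\[
|(ZN)_{ij}|\le2^k\eps^r/w\qquad\text{for all }i,j .
\]
Moreover, $\E|(ZN)_{ij}|\le(C\sqrt{r/d})^r/w$ whenever $1\le r\le\log n$.
\end{lem}

\begin{proof}
The scalar and matrix Bernstein inequalities \cite{Tropp} give $\|E\|,\|F\|\le C\sqrt{d\log n}$ with probability at least $1-n^{-4}$. The columns of $N$ have norm at most $C\sqrt n/w$, and $\sqrt n\le2^k$ when $k>\log n$. This handles words of length greater than $\log n$.

Let $q$ be even, with $m=rq\le d$. Expand $(ZN)_{ij}^q$ as a sum over $q$ walks starting at $i$. At each random letter, a walk at $u$ names a vertex $v$ with $|u-v|\le w$ and collects the factor $E_{uv}/B_u$. It then moves to $v$ if the letter is $X_1$, and stays at $u$ if it is $X_2$. The letters $X_3$ contribute factors at most $1$, and each walk ends with an entry of $N$, which is at most $C/w$.

Suppose that $\ell$ distinct vertices other than $i$ are named in the $m$ steps. Their first appearances use $\ell$ distinct off-diagonal pairs. The term has mean zero unless each of these pairs is used twice or more. In that case $\ell\le m/2$, and the product of the entries of $E$ has mean at most $p^\ell$ in absolute value. There are at most $2^m(2w)^\ell m^{m-\ell}$ such terms. Therefore
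\[
\E(ZN)_{ij}^q\le\Bigl(\frac Cw\Bigr)^q\Bigl(\frac Cd\Bigr)^m\sum_{\ell\le m/2}(2d)^\ell m^{m-\ell}\le w^{-q}\bigl(C\sqrt{m/d}\bigr)^m .
\]
Taking $q=2$ proves the last assertion. For $k\le\log n$, choose $q$ with $\log n\le m\le3\log n$. By Markov's inequality, $|(ZN)_{ij}|>\eps^r/w$ has probability at most $n^{-10}$ if $C_1$ is large. There are fewer than $n^4$ choices of $Z,i,j$.
\end{proof}

From now on we work on $\Omega$, and all estimates are uniform in $s$. Let
\[
U_r=\sum_Z12^{-\operatorname{length}(Z)}|ZN| ,
\]
where the sum is over words with exactly $r$ random letters and absolute values are entrywise. Then
\begin{equation}\label{eq:U}
(U_r)_{ij}\le\eps^r/w,\qquad (U_r)_{ij}=0\quad\text{if }|i-j|>(r+1)w .
\end{equation}
Call a matrix $T$ \emph{negligible} if $|T|\le\sum_{r\ge1}C^rU_r$ entrywise.

We also record that the two largest eigenvalues of $B^{-1}A_s$, and of $D_s^{-1}A_s$, lie in $[c,C]$. The upper bound comes from the row sums. For the lower bound, note that $x^TMx\ge cd\|x\|^2$ on the span of the indicators of the first $b$ and the last $b$ vertices, and use $\|E\|\le\eps d$.

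Negligible matrices have unbounded range, so we need to control the influence of distant vertices. For $L>1$ and a nonnegative vector $a$, define
\[
a^*(i)=\max_k a(k)L^{-|i-k|/b}.
\]
Clearly $a(j)\le a^*(j)\le L^{|i-j|/b}a^*(i)$. Constants written $C_L$ may depend on $L$, while $c$ and $C$ do not. Each time it is used, $L$ will be fixed in terms of the model constants alone.

\begin{lem}\label{lem:env}
Let $a\ge0$ be nonzero and let $L=C_0+1$. If $a(j)\le C_0a(i)+\frac12a^*(i)$ whenever $|i-j|\le b$, then $0<a^*(i)\le2C_0a(i)$ for every $i$.
\end{lem}

\begin{proof}
Let $k$ attain the maximum defining $a^*(i)$. Suppose that $|i-k|\ge b$, and let $k'$ be $b$ steps from $k$ towards $i$. Then $a^*(k')\le L^{|i-k'|/b}a^*(i)=a(k)/L$. The hypothesis gives $a(k)\le(C_0+\frac12)a(k)/L$, which is false. Hence $|i-k|<b$, and $a^*(i)\le a(k)\le C_0a(i)+\frac12a^*(i)$.
\end{proof}

Our first application is a Harnack inequality.

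\begin{lem}\label{lem:harnack}
The matrix $A_s$ is irreducible, and the Perron vector $\phi$ of $B^{-1}A_s$ satisfies $\phi_j\le C^{1+|i-j|/w}\phi_i$ for all $i,j$.
\end{lem}

\begin{proof}
Let $\phi$ be any nonnegative eigenvector for the largest eigenvalue $\lambda$. From $\lambda\phi=N\phi+sX_1\phi$ we obtain
\[
\lambda\phi=(I-sX_1/\lambda)^{-1}N\phi=N\phi+T\phi ,
\]
with $T$ negligible. Put $a(i)=w^{-1}\sum_{|k-i|\le b}\phi_k$. Splitting the sum into intervals of length $b$ and using \eqref{eq:U} gives $|(T\phi)_k|\le C_L\eps a^*(k)$. Thus, by (A1),
\[
c\,a(j)-C_L\eps a^*(k)\le\phi_k\le C_La^*(k)\qquad\text{if }|j-k|\le2b .
\]
Average the left inequality over $|k-i|\le b$. This gives $a(j)\le C_0a(i)+C_L\eps a^*(i)$ for $|i-j|\le b$, where $C_0$ does not depend on $L$.

Take $L=C_0+1$ and $\eps$ small. Lemma \ref{lem:env} and the last display give $ca^*\le\phi\le Ca^*$, which proves the inequality and shows that $\phi>0$. If $A_s$ were reducible, we could have chosen $\phi$ to vanish on a component.
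\end{proof}

Now let $g$ be any vector of type (a), (b) or (c) for $A_s$. We do not yet know that its eigenvalue is simple, but $g$ is nonconstant by irreducibility. Let $\phi$ be the Perron vector in case (a), and let $\phi=\one$ otherwise. Set
\[
Q_{ij}=\frac{m_{ij}\phi_j}{\sum_l m_{il}\phi_l},\qquad \bar g=Qg .
\]
By Lemma \ref{lem:harnack}, $Q_{ij}$ agrees with $m_{ij}/d$ up to bounded factors.

In cases (a) and (b), let $\theta_i=\theta=\lambda_2/\lambda_1$, where $\lambda_1>\lambda_2$ are the two largest eigenvalues of $B^{-1}A_s$ or $D_s^{-1}A_s$ respectively. In case (c), let $\mu$ be the eigenvalue of $g$ and put $\theta_i=1-\mu/B_i$. A linear test vector shows that $\mu\le Cdw^2/n^2$, so we may assume $\mu\|B^{-1}\|\le1/12$. In all cases $c\le\theta_i\le1$ and $1-\theta_i\le C(1-\theta_j)$.

We measure the local variation of $g$ by
\[
V(i)=\frac1{w^2}\sum_{k,l\in J(i)}|g_k-g_l|,\qquad J(i)=\{k:|k-i|\le2b\}.
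\]
The next lemma says that $g$ solves a noiseless equation, with an error proportional to this variation and not to the size of $g$.

\begin{lem}\label{lem:local}
There are numbers $\eps_i$, depending on the graph and on $L$, such that $1/w\le\eps_i\le C_L\eps$, $\E[\eps_i\one_\Omega]\le C_L/\sqrt d$, and
\begin{align}
|g_j-g_i|&\le C_L^{1+|i-j|/w}\,V^*(i),\label{eq:sup}\\
|\theta_ig_i-\bar g_i|&\le C_L\eps_iV^*(i).\label{eq:local}
\end{align}
\end{lem}

\begin{proof}
Write $R_i=\theta_ig_i-\bar g_i$. We first show that, for a negligible $T\ge0$,
\begin{equation}\label{eq:R}
|R_i|\le\sum_jT_{ij}\bigl(|g_j-\bar g_i|+(1-\theta_i)|\bar g_i|\bigr).
\end{equation}

Put $Y_\lambda=sX_1/\lambda$ in case (a), and $Y_\lambda=sX_1/\lambda-sX_2$ in case (b). The eigenvalue equation becomes $\lambda x=(I-Y_\lambda)^{-1}Nx=(N+T_\lambda)x$, where $T_\lambda$ is negligible for $\lambda\ge c$. Also
\[
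T_{\lambda_2}-T_{\lambda_1}=\frac{s(1-\theta)}{\lambda_2}(I-Y_{\lambda_2})^{-1}X_1(I-Y_{\lambda_1})^{-1}N
\]
is $1-\theta$ times a negligible matrix. Take row $i$ of the equation for the second eigenvector $(\phi_jg_j)_j$, and subtract $\bar g_i$ times row $i$ of the equation for $\phi$. The terms with $N$ cancel, leaving
\[
\lambda_1\phi_iR_i=\sum_j(T_{\lambda_2})_{ij}\phi_j(g_j-\bar g_i)+\bar g_i\sum_j(T_{\lambda_2}-T_{\lambda_1})_{ij}\phi_j .
\]
By \eqref{eq:U} and Lemma \ref{lem:harnack}, multiplying entries by $\phi_j/\phi_i$ preserves negligibility. This proves \eqref{eq:R} in these two cases.

In case (c), put $Y=s(X_1-X_2)+\mu B^{-1}$, so that $(I-Y)g=Ng$. Since $N\one=\one$ and $(X_1-X_2)\one=0$, every constant $\gamma$ satisfies
\[
g-\gamma\one=(I-Y)^{-1}\bigl(N(g-\gamma\one)+\gamma\mu B^{-1}N\one\bigr).
\]
Expand the inverse into words. Those without random letters sum to $(I-\mu B^{-1})^{-1}$. A word of length $k$ with $r$ random letters has coefficient at most $12^{r-k}$ in absolute value. Multiplying row $i$ by $\theta_i$ gives
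\[
\theta_ig_i-(Ng)_i=\bigl(T'(g-\gamma\one)\bigr)_i+\gamma(1-\theta_i)(T''\one)_i
\]
with $T',T''$ negligible. Here $Q=N$, and the choice $\gamma=\bar g_i$ proves \eqref{eq:R}.

Next we claim that
\begin{equation}\label{eq:chain}
\frac1w\sum_{|j-i|\le tw}|g_j-\bar g_i|\le C_L^{\,t}V^*(i)\qquad(t\ge1).
\end{equation}
The mean deviation of $g$ from its average on $J(k)$ is at most $CV(k)$. If $|k-l|\le b$, the averages on $J(k)$ and $J(l)$ differ by at most $C(V(k)+V(l))$. Chaining $O(t)$ such intervals proves \eqref{eq:chain} with the average on $J(i)$ in place of $\bar g_i$. Since $Q_{ij}\le C/w$, that average is within $C_LV^*(i)$ of $\bar g_i$, and the claim follows. In turn it gives $|\bar g_j-\bar g_i|\le C_L^{1+|i-j|/w}V^*(i)$.

By \eqref{eq:U}, \eqref{eq:R} and \eqref{eq:chain}, we have $|R_k|\le C_L\eps V^*(k)+C\eps(1-\theta_k)|\bar g_k|$. Inserting this in the identity
\begin{equation}\label{eq:id}
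\theta_k(g_k-\bar g_k)=(1-\theta_k)\bar g_k+R_k
\end{equation}
gives $(1-\theta_k)|\bar g_k|\le2|g_k-\bar g_k|+C_LV^*(k)$. Averaging over $k\in J(i)$, we obtain
\[
(1-\theta_i)|\bar g_i|\le C_LV^*(i).
\]
Now \eqref{eq:id} gives $|g_k-\bar g_k|\le C_LV^*(k)$ for every $k$. Hence $|g_j-\bar g_i|\le C_L^{1+|i-j|/w}V^*(i)$, and \eqref{eq:sup} follows.

Substituting these bounds in \eqref{eq:R} proves \eqref{eq:local} with
\[
\eps_i=\frac1w+\sum_{r\ge1}C_L^{\,r}\sum_j(U_r)_{ij},
\]
which is at most $C_L\eps$ by \eqref{eq:U}. The terms with $r>\log n$ total at most $1/n$ on $\Omega$. By Lemma \ref{lem:words}, the remaining terms of the sum have expectation at most $\sum_{r\le\log n}(C_L\sqrt{r/d})^r\le C_L/\sqrt d$.
\end{proof}

\section{Counting the misplaced vertices}\label{sec:count}

In cases (a) and (b) we now assume (A1)--(A3). In case (c) we redefine $\rho(i,j)=|i-j|/w$, so that (A3) and \eqref{eq:rho} hold trivially.

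Let $\eps\le\eta\le1/K$. Call a pair $i<j$ \emph{separated} if $\rho(i,j)\ge\eta$. All pairs with $j-i\ge b$ are separated. A vector $g$ is \emph{ordered} if $g_i\le g_j$ for all separated pairs, and \emph{strictly ordered} if all these inequalities are strict. The constants below do not depend on $\eta$.

\begin{lem}\label{lem:steep}
Let $g$ be an ordered vector of type {\rm(a)}, {\rm(b)} or {\rm(c)} for $A_s$. If $i<j\le i+4b$, and $i'$ is within $3b$ of both $i$ and $j$, then
\begin{equation}\label{eq:steep}
g_j-g_i\ge\rho(i,j)\bigl(cV(i')-C_L\eta V^*(i)\bigr)-C_L(\eps_i+\eps_j)V^*(i).
\end{equation}
\end{lem}

\begin{proof}
We write $e$ for $C_L\eta V^*(i)$, with a constant that may change. In each case we first check that
\begin{equation}\label{eq:almost}
g_k\le g_l+e\qquad\text{for all }k<l\text{ within }10w\text{ of }i .
\end{equation}
Only pairs that are not separated need attention.

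\emph{Cases (a) and (b).} Let $Q_k$ denote row $k$ of $Q$. By \eqref{eq:minors} and Lemma \ref{lem:harnack}, $\|Q_k-Q_l\|_1$ agrees with $\rho(k,l)$ up to bounded factors when $|k-l|\le w$. Hence \eqref{eq:sup} and \eqref{eq:local} give $|g_k-g_l|\le C_L(\rho(k,l)+\eps)V^*(k)$ for such pairs, and \eqref{eq:almost} follows.

Let $h$ be the running maximum of $g$ on the vertices in $[i-w,j+w]$, so that $0\le h-g\le e$. Apply \eqref{eq:cov} to $Q_i$, $Q_j$ and $h$. Since $Q_{ik}\ge c/w$ for $k\in J(i')$, we get
\[
\bar g_j-\bar g_i\ge\|Q_i-Q_j\|_1\bigl(cV(i')-e\bigr).
\]
Together with \eqref{eq:local}, this proves \eqref{eq:steep}.

\emph{Case (c).} Reversing the vertices and negating $g$ if necessary, we may assume $i\le n-10w$. Equation \eqref{eq:local} says that
\begin{equation}\label{eq:lap}
\Bigl|\sum_km_{lk}(g_k-g_l)+\mu g_l\Bigr|\le C_Ld\,\eps_lV^*(l)\qquad\text{for every }l .
\end{equation}
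Subtracting the cases $l=i$ and $l=j$ gives
\begin{equation}\label{eq:diff}
\Bigl|(B_j-\mu)(g_j-g_i)-\sum_k(m_{jk}-m_{ik})(g_k-g_i)\Bigr|\le C_Ld(\eps_i+\eps_j)V^*(i).
\end{equation}

Write $f$ as the integral of the indicators of the intervals $I_y=\{f>y\}$. The sets $t_i+I_y$ and $t_j+I_y$ differ in two intervals of length at most $t_j-t_i$. For $y<f(1/2)$, the right one has exactly that length and lies beyond $t_i+1/2$. Counting points, we find
\[
\sum_k|m_{jk}-m_{ik}|\le Cp(j-i),\qquad \sum_{k>i+5b}(m_{jk}-m_{ik})\ge cp(j-i)-p .
\]
The first bound and \eqref{eq:diff} hold for any two vertices at most $4b$ apart. With \eqref{eq:sup}, they give \eqref{eq:almost}.

We now bound the sum in \eqref{eq:diff} from below, using \eqref{eq:almost}. For $k\le i$ we have $m_{jk}\le m_{ik}$, and for $k\ge j$ we have $m_{jk}\ge m_{ik}$. Each of these terms is thus at least $-|m_{jk}-m_{ik}|e$. For $k>i+5b$ we use the stronger bound $g_k-g_i\ge G-e$, where $G=g_{i+5b}-g_i\ge0$. For $i<k<j$ we use $|g_k-g_i|\le g_j-g_i+e$, and move the resulting multiple of $g_j-g_i$ to the other side. The total coefficient of $g_j-g_i$ then lies in $[cd,Cd]$. Since $\eps_i\ge1/w$, we obtain
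\begin{equation}\label{eq:G}
g_j-g_i\ge\frac{j-i}{w}(cG-e)-C_L(\eps_i+\eps_j)V^*(i).
\end{equation}

It remains to show that $V(i')\le CG+e$. Applied to a pair $l,l+b$ with $i\le l\le i+2w$, inequality \eqref{eq:G} gives $g_{l+2b}-g_{l+b}\le C(g_{l+b}-g_l)+e$. A bounded number of iterations yields
\[
|g_k-g_i|\le CG+e\qquad(i\le k\le i+2w).
\]
Then \eqref{eq:lap} at $l=i+w$ gives $\mu g_i\le\mu g_{i+w}\le d(CG+e)$. Inserting this in \eqref{eq:lap} at $l=i$ gives
\[
\sum_{k<i}m_{ik}(g_i-g_k)\le d(CG+e).
\]
By (A1) and \eqref{eq:almost}, it follows that $w^{-1}\sum_{|k-i|\le5b}|g_k-g_i|\le CG+e$. This range of $k$ contains $J(i')$, so $V(i')\le CG+e$.
\end{proof}

\begin{lem}\label{lem:strict}
There is a constant $C_2$ such that, for $\eta=C_2\eps$ and small $\eps$, every ordered vector $g$ of type {\rm(a)}, {\rm(b)} or {\rm(c)} for $A_s$ is strictly ordered. Moreover, if $i<j$ and $g_i\ge g_j$, then $j-i<b$ and $\rho(i,j)\le C(\eps_i+\eps_j)$.
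\end{lem}

\begin{proof}
Let $|k-l|\le b$. The interval $J(k)$ contains at least $b^2/2$ pairs $i<j$ with $j-i\ge b$. Sum \eqref{eq:steep} over these pairs with $i'=l$, and use (A3). We obtain
\[
V(l)\le C_0V(k)+C_L\eta V^*(k),
\]
where $C_0$ does not depend on $L$. Fix $L=C_0+1$ from now on. If $\eta$ is below a suitable constant, Lemma \ref{lem:env} gives $0<V^*\le CV$. For small $\eta$, inequality \eqref{eq:steep} with $i'=i$ then becomes
\[
g_j-g_i\ge V(i)\bigl(c\rho(i,j)-C(\eps_i+\eps_j)\bigr)\qquad(i<j\le i+2b).
\]
Choose $C_2$ so that the right side is positive whenever $\rho(i,j)\ge C_2\eps$, and then take $\eps$ small. Pairs with $j-i>2b$ are handled by dividing $[i,j]$ into steps of length between $b$ and $2b$. Both assertions follow.
\end{proof}

We can now prove the main results for the line.

\begin{proof}
(Theorem \ref{thm:main}) We treat (a), (b) and (c) together, on the event $\Omega$. Let $\mathcal S$ be the set of $s\in[0,1]$ for which $A_s$ has an ordered vector of the chosen type. By Lemma \ref{lem:start}, $0\in\mathcal S$. The eigenvalues and the normalized Perron vector depend continuously on $s$, so compactness of the unit sphere shows that $\mathcal S$ is closed.

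Let $s\in\mathcal S$. The vectors of the chosen type, together with zero, form a linear space whose dimension is the multiplicity of the second eigenvalue. On its unit sphere, the ordered vectors form a nonempty closed set. By Lemma \ref{lem:strict} this set is also open. If the dimension were at least two, the sphere would be connected, and both $g$ and $-g$ would be strictly ordered. This is impossible, so the eigenvalue is simple.

The strictly ordered vector therefore varies continuously near $s$, and $\mathcal S$ is open. Hence $\mathcal S=[0,1]$, and $s=1$ gives the theorem.
\end{proof}

\begin{proof}
(Theorem \ref{thm:drift}) By Lemma \ref{lem:examples} and the preceding proof, $g$ or $-g$ is strictly ordered on $\Omega$. By Lemma \ref{lem:strict} and \eqref{eq:rho}, every inverted pair satisfies
\[
|i-j|\le Cw\max(\eps_i,\eps_j)\le Cw\eps .
\]
Thus the drift is at most $Cw\eps$, and there are at most $Cw\sum_i\eps_i$ inversions. Lemma \ref{lem:local} now gives $\E\inv(\sigma)\le Cnw/\sqrt d+n^2\cdot n^{-3}$.
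\end{proof}

The lower bound is a standard testing argument, applied to many pairs at once.

\begin{proof}
(Theorem \ref{thm:lower}) For an integer $1\le\Delta\le w/10$, choose at least $n/4$ disjoint pairs of positions $\{i,i+\Delta\}$. Reveal the whole labelling except the order inside each pair. This provides a reference ordering within Kendall distance $n\Delta$ of the truth. Replace $\sigma$ by whichever of $\sigma$ and its reverse is closer to the reference. For large $n$ this picks the better orientation whenever $\inv(\sigma)<\frac14\binom n2$, and otherwise it loses at most a factor $4$.

Swapping one pair changes $O(w)$ edge probabilities, and changes the square root of each by at most $\sqrt p\,\Delta/w$. As $p\le1/2$, the two laws $P,P'$ of the graph satisfy
\[
\alpha:=\sum\sqrt{PP'}\ge\exp(-Cp\Delta^2/w),\qquad \sum\min(P,P')\ge\alpha^2/2,
\]
where the second inequality is Cauchy--Schwarz. So every rule misorders this pair with probability at least $\frac14\exp(-2Cp\Delta^2/w)$. By symmetry, the same bound holds for the probability that swapping the pair does not lower the likelihood of the true labelling.

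First take $\Delta=\lfloor\sqrt{w/p}\rfloor$. In expectation at least $cn$ pairs are misordered, and each contributes at least $\Delta$ to $\sum_i|\sigma(i)-i|$. This sum is at most twice the Kendall distance \cite{DG}, which proves the bound on inversions.

Next take $\Delta=\lfloor c\sqrt{w\log n/p}\rfloor$, with $c$ so small that the probability above is at least $n^{-1/2}$ for large $n$. Let $\xi_a$ indicate that swapping pair $a$ does not lower the likelihood, and put $S=\sum_a\xi_a$. Each potential edge affects at most two of the $\xi_a$. Finner's form of H\"older's inequality \cite{Fin} therefore gives
\[
\E e^{-S}\le\prod_a\bigl(\E e^{-2\xi_a}\bigr)^{1/2}\le e^{-c\sqrt n}.
\]
The rule most likely to order all pairs correctly is maximum likelihood with random tie-breaking. It succeeds with probability at most $\E(1+S)^{-1}=o(1)$. An ordering with drift below $\Delta/2$ would order all pairs correctly, so the bound on the drift follows.
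\end{proof}

\section{The cyclic order on a ring}\label{sec:ring}

On the ring the link function need not be log-concave, and we must follow two eigenvectors that both change sign. We replace Lemma \ref{lem:steep} by a compactness argument, in the spirit of \cite{AL}.

Take $B=D_0$, which is now a multiple of $I$. Lemmas \ref{lem:words}--\ref{lem:harnack} hold, with the same proofs, for cyclic distance. We work on $\Omega$ and write $\lambda_1>\lambda_2\ge\cdots$ for the eigenvalues of the symmetric matrix $P_s=N+sX_1$. The stochastic matrix $N$ has eigenvalues $1-O(w^2/n^2)$ at the frequencies $\pm1$, so
\[
\lambda_1,\lambda_2,\lambda_3=1+O(\eps+w^2/n^2).
\]

Put $f_0=f/\int f$ and $\kappa=\frac12\int t^2f_0(t)\,dt$. We use the following fact \cite[Theorem 146]{Tit}. If $u=f_0*u$ and $e^{-a|t|}u\in L^2(\mathbb R)$, then $u$ is a linear combination of functions $t^re^{-\mathrm{i}\zeta t}$, where $\zeta$ is a zero of $1-\widehat{f_0}$ with $|\operatorname{Im}\zeta|\le a$ and $r$ is less than its multiplicity.

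The function $1-\widehat{f_0}$ is entire and tends to $1$ at infinity in horizontal strips. Its only real zero is a double zero at the origin. We may therefore fix $L>1$ such that every continuous solution of $u=f_0*u$ with $|u(t)|=O(L^{|t|})$ is affine.

\begin{lem}\label{lem:limit}
Consider a sequence of graphs in $\Omega$ with $\eps\to0$ and $w/n\to0$. For each, choose $s$, a vertex $i$, and vectors $x\ne0$ and $y$ with
\[
(P_s-\lambda)x=y,\qquad(P_s-\lambda')y=0,\qquad\lambda,\lambda'\to1 .
\]
After multiplying $(x,y)$ by positive scalars and passing to a subsequence, $x_{i+\lfloor tw\rfloor}\to u(t)$ and $y_{i+\lfloor tw\rfloor}\to\kappa u''(t)$ locally uniformly, where $u$ is a nonzero polynomial of degree at most $3$. Moreover, for $r=o(w)$,
\begin{equation}\label{eq:C1}
x_{i+r}-x_i=\frac rw\bigl(u'(0)+o(1)\bigr)+O(\eps).
\end{equation}
\end{lem}

\begin{proof}
We have $y=(\lambda'-sX_1)^{-1}Ny$ and $x=(\lambda-sX_1)^{-1}(Nx-y)$. Expanding gives negligible matrices $T,T',T''$ with
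\[
y=\frac{Ny}{\lambda'}+Ty,\qquad x=Nh+T'x+T''y,\qquad\text{where } h=\frac x\lambda-\frac y{\lambda\lambda'} .
\]
Let $a(k)=|x_k|+|y_k|$, and normalize so that $\max_ka(k)L^{-|k-i|/w}=1$. Within distance $O(w)$ of $i$, the negligible terms are $O(\eps)$. Since $f$ has bounded variation,
\begin{equation}\label{eq:BV}
\sum_l|N_{k+1,l}-N_{kl}|\le C/w .
\end{equation}
By the Arzel\`a--Ascoli theorem, a subsequence of the rescaled vectors converges locally uniformly to continuous functions $u,v$. They are bounded by $L^{|t|}$, and satisfy $v=f_0*v$ and $u=f_0*u-v$. Hence $v$ is affine. As $f_0*q-q=\kappa q''$ for every cubic $q$, it follows that $u$ has degree at most $3$ and $v=\kappa u''$.

To see that $u\ne0$, let $k$ attain the maximum in the normalization. If $|k-i|/w$ stays bounded along a subsequence, then $(u,v)\ne0$ and we are done. Otherwise, repeat the argument at $k$, dividing by $a(k)$. We have $a(l)\le a(k)L^{|l-k|/w}$ for all $l$, and $a(l)\le a(k)L^{-|l-k|/w}$ on a shortest path from $k$ to $i$. The limit would be a nonzero pair of polynomials tending to zero along a half-line, which is impossible.

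Finally, $h$ converges to $u-v$. By \eqref{eq:BV}, replacing $h$ with this limit changes $w((Nh)_{k+1}-(Nh)_k)$ by $o(1)$. So this quantity tends to $(f_0*(u-v))'(0)=u'(0)$, uniformly for $|k-i|\le|r|$. Summing over $k$ proves \eqref{eq:C1}.
\end{proof}

A \emph{frame} for $P_s$ is an orthonormal pair $(x_2,x_3)$ of eigenvectors for $\lambda_2$ and $\lambda_3$. Call it \emph{good} if all points $z_i=(x_2(i),x_3(i))$ are nonzero, and any three vertices at pairwise distances at least $\Delta$ have distinct polar angles in the same cyclic order as the vertices. This is an open condition.

\begin{lem}\label{lem:closed}
There is a constant $C_3$ such that, if $\eps\le C_3^{-2}$, $w\le n/C_3$ and $\Delta=\lceil C_3\eps w\rceil$, then for each graph in $\Omega$ every limit of good frames, with $s$ allowed to vary, is good.
\end{lem}

\begin{proof}
Let $\mathcal X$ be the span of a limiting frame for $P_s$. Since a half-plane meets the unit circle in an arc, the span of a good frame has the following property, and it passes to the limit.
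\begin{itemize}
\item[$(*)$] No vector in $\mathcal X$ has strictly alternating signs at four cyclically ordered vertices whose pairwise distances are at least $\Delta$.
\end{itemize}

We claim that no nonzero $x\in\mathcal X$ vanishes at two vertices $i,i+r$ with $\Delta\le r\le2\Delta$. Otherwise there is a sequence of counterexamples with $C_3\to\infty$, and along it $\eps w\ll\Delta\ll w\ll n$. Apply Lemma \ref{lem:limit} to $x$ and $y=(P_s-\lambda_2)x\in\mathcal X$. We have $u(0)=0$, and \eqref{eq:C1} gives $u'(0)=0$. Thus $u(t)=\alpha t^2+\beta t^3$ with $(\alpha,\beta)\ne0$.

If $\alpha=0$, then $x-y$ converges to $\beta(t^3-6\kappa t)$. This polynomial alternates in sign at four points, contradicting $(*)$.

Otherwise we may assume $\alpha>0$. Choose $t_0>0$ with $u(\pm t_0)>0$. For small $\tau>0$, the limit $q=u-\tau\kappa u''$ of $x-\tau y$ satisfies
\[
q(0)<0,\qquad q(\pm t_0)>0,\qquad\int_{-t_0}^{t_0}q>0 .
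\]
By $(*)$, the vector $x-\tau y$ is nonnegative at all vertices farther than $t_0w+\Delta+1$ from $i$. Now apply Lemma \ref{lem:limit} to the Perron vector $\phi$, with second vector zero. Its limit is affine, nonnegative and nonzero, so it is a positive constant. It follows that $\langle x-\tau y,\phi\rangle>0$ eventually. But $\mathcal X$ is orthogonal to $\phi$. This proves the claim.

Thus $z_i$ and $z_{i+r}$ are linearly independent whenever $\Delta\le r\le2\Delta$. Any three vertices at pairwise distances at least $\Delta$ lie on a chain that goes once around the ring in steps of these lengths. For a good frame, the counterclockwise angles between consecutive points of the chain sum to $2\pi$. By linear independence, the limiting angles lie in $(0,2\pi)$, and they have the same sum. So the limiting frame is good.
\end{proof}

\begin{proof}
(Theorem \ref{thm:ring}) Take $\Delta$ as in Lemma \ref{lem:closed}, and let $\mathcal S$ be the set of $s$ for which $P_s$ has a good frame. By that lemma, $\mathcal S$ is closed.

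We check that $0\in\mathcal S$. The matrix $M$ is a nonnegative combination of circulant band matrices, each with an odd number $m\le n/2$ of ones per row. Such a matrix has eigenvalue $H(\pi k/n)$ at frequency $k$, where $H(t)=\sin(mt)/\sin t$. For $m=1$ this is constant. For $m\ge3$ it decreases on $[0,\pi/m]$, and on $[\pi/m,\pi/2]$ it is at most $1/\sin(\pi/2m)=H(\pi/2m)\le H(\pi/n)$. Hence the frequencies $\pm1$ give $\lambda_2$ and $\lambda_3$, and the cosine and sine form a good frame.

Let $(x_2,x_3)$ be a good frame for $P_s$, and suppose that $\lambda_3=\lambda_4$. The unit eigenvectors for $\lambda_3$ that are orthogonal to $x_2$ then form a connected sphere. Those that make a good frame with $x_2$ form an open and closed subset. So $(x_2,-x_3)$ would be good too, although it reverses the cyclic order. Therefore $\lambda_1>\lambda_2\ge\lambda_3>\lambda_4$, and the span of the frame varies continuously near $s$.

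Up to reflection, the cyclic order of the polar angles depends only on this span. Hence $\mathcal S$ is open, so $\mathcal S=[0,1]$, and at $s=1$ every frame is good up to reflection.
\end{proof}

\section{Final remarks}

The argument of \cite{RJK} uses two properties of the model: its eigenvector is steep, and its eigenvalue is well separated. In the proofs above, steepness is deduced for the random eigenvector itself, and the eigenvalue is shown to be simple without any lower bound on the gap.

Some restrictions remain. Our proofs use the finite range of the model, and say nothing about graphs with a background of long edges. For the vectors (a) and (b) we need total positivity. For the Fiedler vector and the ring we need $w\le n/C$. The theorems concern exact eigenvectors, and since localized eigenvectors have very small entries, computing ratios or angles may require high precision. We have also not identified the best constant in the condition $pw\ge C\log n$.

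Of the other geometries proposed in \cite{RJK}, grids and tori are not covered. They have no order for the deformation to preserve, and it would be interesting to know what their localized eigenvectors still reveal about the positions of the vertices.

\end{document}
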